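# Minimax analysis of nonlinear structured latent factor models: a threshold in the number of items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test with $J$ items is expected to measure latent traits with error of order $J^{-1/2}$. In this article, we determine when this stops being true in the nonlinear structured latent factor model, where every item has its own unknown link. We assume Gaussian noise, monotone links with slopes bounded above and below, loadings in general position, and random scores on a cube. The factor of interest is identified by items that measure $d\ge2$ factors each, and no item loading on it measures fewer. For $N$ individuals and $J\le N^{3(d+1)/(2d)}$, the minimax mean absolute error of the scores away from the boundary is

$$J^{-1/2}+N^{-(3d+1)/(4d)}$$

up to logarithmic factors. For $d=2$, the error stops decreasing at $J=N^{7/4}$ and stays at $N^{-7/8}$ at least until $J=N^{9/4}$. Lack of identifiability does not explain this plateau, since noiseless data give error $N^{-1}$ up to logarithms. The lower bound uses a Gaussian process prior on the links, and the upper bound uses tests between convex hulls of item response functions.

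## 1 Introduction

Confirmatory factor analysis measures latent traits through items whose relation to the traits is recorded in a design matrix. Chen, Li and Zhang (2020) characterized the designs that identify a given factor when the link is known; see also Leeb (2021). They proved an upper bound of order $\min(N,J)^{-1/2}$ and a lower bound of order $J^{-1/2}$ for the factor scores. They noted that the lower bound remains attainable for $J\gg N$ in the linear model (Bai and Li, 2012), and asked whether this extends to categorical data. Cui and Xu (2026) obtain oracle rates for block structured models in a wide range of regimes. In all these works the link is given.

Unknown monotone links go back to the nonmetric factor analysis of Kruskal and Shepard (1974). Zheng et al. (2025) study identifiability in more general nonparametric factor models. Zhang, Wang and Shi (2025) combined a design matrix with an unknown link for each item, and stated that identifiable factors can be estimated consistently. They gave no rate. The $J$ unknown links are infinite-dimensional nuisance parameters, each seen through only $N$ observations, so it is not clear that additional items keep helping.

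In this paper, we show how far that consistency statement can be strengthened. We work with monotone links of bounded slope, loadings in general position, and mixed designs in which the items loading on the target factor measure at least $d\ge2$ factors. Our contributions are as follows. First, we prove a lower bound showing that the oracle rate $J^{-1/2}$ is unattainable when $J$ exceeds $N^{(3d+1)/(2d)}$ by a power of $N$, for $J\le N^3$. Second, we construct an estimator that attains the oracle rate below this threshold and matches the lower bound over a further factor $N^{1/d}$ in $J$. The match is up to logarithms, in mean absolute error away from the boundary. To our knowledge, neither the threshold nor the plateau has been found before.

Several ingredients are classical. The lower bound adapts filtered back-projection from tomography (Natterer, 1986). The estimator is a tournament of Le Cam–Birgé type (Birgé, 2006). The entropy bound applies Maurey's sampling argument to a smoothing remainder, in the spirit of Makovoz (1996) and Siegel and Xu (2024). That an additional index forces linearity underlies conjoint measurement (Luce and Tukey, 1964), and our quantitative version starts from the differencing argument in Kagan, Linnik and Rao (1973).

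Section 2 describes the model and the estimator. Section 3 states the bounds, Section 4 evaluates them for two designs, and Section 5 lists what remains open. The conditions and all proofs are in the Appendix.

## 2 Model description: setup and estimator

### 2.1 The model

Individual $i\le N$ has scores $x_i\in[0,1]^K$, and item $j\le J$ has a unit loading vector $a_j$ and a link $f_j$. We observe

$$Y_{ij}=f_j(a_j^\top x_i)+\varepsilon_{ij},\qquad \varepsilon_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),$$

where $K$ and $\sigma$ are fixed and known. The design $Q=(q_{jl})$ imposes $a_{jl}=0$ whenever $q_{jl}=0$. Let $R_Q(S)$ be the set of items $j$ with $\{l:q_{jl}=1\}=S$.

### 2.2 Identifiability and risk

Fix a factor $k$. Assumptions A1–A4 of Appendix A.1 require the following.

- Every item that measures $k$ measures at least $d\ge2$ factors. A family $\mathcal F$ of $d$-element types, each covering a fixed fraction of the items, satisfies the identifiability condition $\bigcap_{S\in\mathcal F}S=\{k\}$.
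- The loadings within these types are in general position.
- The links are continuously differentiable, with slopes between $1/L$ and $L$.
- The scores are independent, with a common unknown density between $1/L$ and $L$.

Fix $\tau\in(0,1/4]$, and call individual $i$ *central* if $x_i\in[\tau,1-\tau]^K$. Since the links absorb location and scale, we use the loss

$$\mathcal L=\min_{\alpha,\beta\in\mathbb R}\ \frac1N\sum_{i\ \text{central}}|\alpha\hat x_{ik}+\beta-x_{ik}|.$$

Let $\mathfrak R(N,J)=\inf\sup\mathbb E\mathcal L$. The infimum is over estimators, and the supremum is over loadings, links and densities satisfying A2–A4. Taking $\beta=0$ shows that $\mathcal L\le\sin\angle(\hat X_{[k]},X_{[k]})$, where $X_{[k]}=(x_{ik})_{i\le N}$. Our lower bound therefore also holds for the sine loss used by Zhang, Wang and Shi.

### 2.3 Estimation of the factor scores

Put $U=[0,1]^d$ and $\eta=N^{-1/2}\log N$. Let $\mathcal R$ be the class of functions $f(a^\top x)$ on $\mathbb R^d$ with $|a|=1$ and $f$ as in A3. Using an auxiliary standard Gaussian matrix $Z$, form $Y^{(1)}=Y+\sigma Z$ and $Y^{(2)}=Y-\sigma Z$, whose noises are independent. Steps 1 and 2 are run for each $S\in\mathcal F$, using only the items in $R_Q(S)$.

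**Step 1.** Consider configurations $\xi=(\xi_1,\dots,\xi_N)$ on the grid $U\cap N^{-1}\mathbb Z^d$. Call $\xi$ *regular* if there are weights $w_i\in[0,L]$ with

$$\Big|\frac1N\sum_{i:\,\xi_i\in B}w_iF(\xi_i)-\int_BF\Big|\le\eta\quad\text{for all boxes }B\subset U\text{ and all }F\in\mathcal R .$$

Fix such weights for each regular $\xi$. Call $F\in\mathcal R$ *compatible* with item $j$ if

$$\Big|\frac1N\sum_{i:\,\xi_i\in B}w_i\{Y^{(1)}_{ij}-F(\xi_i)\}\Big|\le\eta\quad\text{for all boxes }B\subset U .$$

A regular $\xi$ is a *candidate* if every item has a compatible function. Let $\mathcal K(\xi)$ be the closed convex hull of the matrices $(F_j(\xi_i))_{ij}$ with each $F_j$ compatible with item $j$.

**Step 2.** Let $D(\xi,\xi')$ be the root mean square distance between $\mathcal K(\xi)$ and $\mathcal K(\xi')$, and fix a pair $(P,P')$ attaining it. Say that $\xi$ *beats* $\xi'$ if $Y^{(2)}$ is strictly closer to $P$ than to $P'$. Choose a candidate $(\hat x_i^S)_i$ that minimizes

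$$\max\{D(\xi,\xi'):\xi'\text{ beats }\xi\},$$

where an empty maximum is zero. If there is no candidate, output zero.

**Step 3.** Fix $S_0\in\mathcal F$. Choose affine functions $\ell_S:\mathbb R^d\to\mathbb R$ with $\sum_S|\nabla\ell_S|^2=1$, and a set $\mathcal I$ of $\lceil N/2\rceil$ individuals, to minimize

$$\frac1N\sum_{i\in\mathcal I}\sum_{S\in\mathcal F}|\ell_S(\hat x_i^S)-\ell_{S_0}(\hat x_i^{S_0})| .$$

Output $\hat x_{ik}=\ell_{S_0}(\hat x_i^{S_0})$ for all $i$.

## 3 Asymptotic properties

Write

$$\gamma=\frac{3d+1}{4d}.$$

Throughout, $N$ is sufficiently large, and the constants $c,C>0$ do not depend on $N$ or $J$. Theorem 1 gives the lower bound, Theorem 2 the upper bound, and Theorem 3 the noiseless benchmark.

**Theorem 1.** *Under Assumptions A1–A4, if $\sigma>0$ and $J\le N^3$, then*

$$\mathfrak R(N,J)\ \ge\ cJ^{-1/2}+(\log N)^{-C}\min\{N^{-\gamma},\ N^{-1/2}J^{-1/6}\}.$$

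*This holds even if the scores are known to be uniformly distributed.*

**Theorem 2.** *Under Assumptions A1–A4, if $\sigma>0$ and $J\le N^3$, the estimator of Section 2.3 satisfies*

$$\sup\mathbb E\mathcal L\ \le\ C\sqrt{\frac{\log N}{J}}+(\log N)^CN^{-\gamma}.$$

**Theorem 3.** *Under Assumptions A1–A4, if $\sigma=0$, then $\mathfrak R(N,J)\le(\log N)^C/N$.*

The minimum in Theorem 1 equals $N^{-\gamma}$ when $J\le N^{2\gamma+1/d}$. Hence, for $\sigma>0$ and up to powers of $\log N$,

$$\mathfrak R(N,J)\asymp\begin{cases}J^{-1/2},&J\le N^{2\gamma},\\[2pt] N^{-\gamma},&N^{2\gamma}\le J\le N^{2\gamma+1/d}.\end{cases}$$

For any fixed $\epsilon>0$, the oracle rate is missed by a power of $N$ throughout the range $N^{2\gamma+\epsilon}\le J\le N^3$.

The term $cJ^{-1/2}$ is the familiar bound of Chen, Li and Zhang. Its proof uses identity links and no condition on $Q$. It shows that the consistency of the scores with $J$ fixed, stated in Theorem 2 of Zhang, Wang and Shi, cannot hold as written: $J$ must grow.

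The exponent $\gamma$ has an informal explanation. The direction of an item is uncertain by $N^{-1/2}$. A ripple of width and height $h$ in its link can therefore have $M=(N^{-1/2}/h)^{d-1}$ essentially different orientations. Each ripple touches $Nh$ individuals. When $M\approx Nh$, the orientations can be combined so that their average affects one individual only. An average of $M$ random ripples has size $h/\sqrt M=N^{-\gamma}$, and it cannot be told apart from a shift in that individual's score.

## 4 Examples

Zhang, Wang and Shi simulate two identifiable mixed designs, in the first scenarios of their Settings 1 and 2. Both satisfy A1 for every factor once each type has $d+1$ items. Under A2–A4 and up to logarithms, the theorems give the following.

| Design | $d$ | Oracle rate holds up to | Error on the plateau | Plateau proved up to |
|---|---|---|---|---|
| All pairs of three factors | 2 | $J=N^{7/4}$ | $N^{-7/8}$ | $J=N^{9/4}$ |
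| Cyclic triples of five factors | 3 | $J=N^{5/3}$ | $N^{-5/6}$ | $J=N^{2}$ |

Their simulations take $N=5J$. In that regime, not knowing the links costs at most a factor of order $\sqrt{\log N}$.

## 5 Discussion

For mixed designs and links of bounded slope, we have located the number of items at which the oracle rate ends. The two bounds do not match for $J>N^{2\gamma+1/d}$, so the full length of the plateau remains open. Our estimator searches over exponentially many configurations, and its guarantee excludes individuals near the boundary.

The lower bound uses links with bounded first derivatives but large second derivatives. It does not cover smoother classes, such as draws from a squared exponential kernel with fixed bandwidth. Nor does it cover designs with items known to measure factor $k$ alone. The exponents in these cases may differ.

## Appendix A: Technical details

### A.1 Regularity conditions

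Fix $c_0>0$, and let $L$ be a constant that is sufficiently large in terms of $K$ and $c_0$.

**A1.** Every item measures some factor, and every item with $q_{jk}=1$ measures at least $d\ge2$ factors. There is a family $\mathcal F$ of $d$-element sets with $\bigcap_{S\in\mathcal F}S=\{k\}$ and $|R_Q(S)|\ge\max(c_0J,d+1)$ for all $S\in\mathcal F$.

**A2.** The $a_j$ are unit vectors obeying the zero constraints. For each $S\in\mathcal F$, the set $R_Q(S)$ contains at least $J/L$ disjoint groups of $d+1$ items such that any $d$ loadings in a group, viewed in $\mathbb R^S$, have determinant at least $1/L$ in absolute value.

**A3.** Each $f_j\in C^1(\mathbb R)$ satisfies $|f_j(0)|\le L$ and $1/L\le f_j'\le L$. Decreasing links are covered by changing the sign of $a_j$.

**A4.** The $x_i$ are independent of each other and of the noise. They have a common density on $[0,1]^K$ with values in $[1/L,L]$.

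Constants, including those in $\lesssim$, depend only on $K,c_0,L,\sigma,\tau$. Put $\Lambda=\log N$, and write $A\preceq B$ if $A\le\Lambda^CB$. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. An event has *overwhelming* probability if its complement has negligible probability. We say that $d+1$ unit vectors in $\mathbb R^d$ are in *general position* if any $d$ of them have determinant at least a fixed $c>0$ in absolute value.

### A.2 Proof of Theorem 1

Let the scores be uniform.

**Reduction to one individual.** Let $\delta\le1/12$, with $1/(4\delta)$ an integer. Cut $[0,1]$ into intervals of length $4\delta$ and pair the points at distance $2\delta$ within each. This represents $x_1$ as $x_1^0\pm\delta e_k$, with a fair sign independent of the matrix $X^0$ whose rows are $x_1^0,x_2,\dots,x_N$.

Take a prior on loadings and links that is independent of the scores and satisfies A2–A3 with probability $1-o(1)$. Let $P_\pm$ be the laws of $Y$ given $X^0$ and the sign. We claim that, for a small constant $c_1$,

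$$\mathbb E\,\mathrm{TV}(P_+,P_-)\le c_1\quad\Longrightarrow\quad\mathfrak R\gtrsim\delta.\tag{1}$$

Let $\mathcal E$ be the event that $x_1^0,x_2,x_3\in[1/3,2/3]^K$ and $x_{3k}-x_{2k}\ge1/4$. Its probability is bounded below. Given an estimator, apply to $\hat x_{1k}$ the affine map that sends $\hat x_{2k},\hat x_{3k}$ to $x_{2k},x_{3k}$. Clip the result to $[0,1]$ and call it $\tilde x$, with $\tilde x=0$ if there is no such map.

Let $r_i$ be the absolute residuals at the minimum defining $\mathcal L$. On $\mathcal E$ the three individuals are central, and $|\tilde x-x_{1k}|\le C(r_1+r_2+r_3)$. This is trivial if the sum exceeds $1/8$, and follows from the linear interpolation formula otherwise. Since $\tilde x$ depends only on $(Y,X^0)$,

$$\Pr(\mathcal E,\ |\tilde x-x_{1k}|\ge\delta)\ge\tfrac12\{\Pr(\mathcal E)-c_1\}.$$

Removing the event that A2–A3 fail costs $o(1)$ in this probability. The same argument applies to every ordered triple of individuals, and averaging over triples proves (1).

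With identity links and fixed loadings, $\mathrm{TV}\le\delta\sqrt J/\sigma$. This gives $\mathfrak R\gtrsim J^{-1/2}$. It remains to prove the second term.

**The prior.** Set

$$h_0=\min\{N^{-(d+1)/(2d)},J^{-1/3}\},\quad M=Nh_0,\quad h=\frac{h_0}{\Lambda^{3}},\quad s=\Lambda^2M^{1/(d-1)},\quad\rho=\frac\Lambda s .$$

Then $1\le M\le\sqrt N$ and $hs\Lambda\le N^{-1/2}$. Take $\delta\asymp\Lambda^{-C_0}\sqrt{h_0/N}$, which has the order claimed in the theorem. The constant $C_0$ is large, and the powers of $\Lambda$ hidden in $\preceq$ below do not depend on it. In particular, $\delta=o(h)$.

Items that do not measure $k$ receive fixed loadings and identity links. Divide the others into boundedly many classes, each with a common type $S$ and a unit base vector $a_0$ supported on $S$. For $S\in\mathcal F$, use $d+1$ classes of nearly equal size whose base vectors are in general position. The following construction is made independently in each class.

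Let $V$ be a $K\times(d-1)$ matrix whose columns have length $K^{-1/2}$, are supported on $S$, and are orthogonal to each other and to $a_0$. Define

$$I=\{n\in\mathbb Z^{d-1}:|n|_\infty\le s\Lambda\},\qquad a_n=a_0+hVn,\qquad\kappa(t)=e^{-t^2/(2\Lambda^2)}\cos t .$$

Note that $\kappa(t)=\mathbb E\cos(\omega t)$ with $\omega\sim\mathcal N(1,\Lambda^{-2})$. Let $W_n$, $n\in I$, be independent centered Gaussian processes with covariance $(h/\Lambda)^2\kappa((t-t')/h)$. Each item independently draws $n\in I$ with probability proportional to $e^{-|n|^2/(2s^2)}$, and has response function

$$x\mapsto a_n^\top x+W_n(a_n^\top x).$$

By the Borell–TIS inequality on intervals of length $h$, with overwhelming probability $|W_n|\le h$ and $|W_n'|\le1/2$ on $[-2K,2K]$ for all $n$. After normalizing $a_n$ and continuing the link linearly outside this interval, A2–A3 hold.

Put $z_l=V^\top(x_l-x_1^0)$, so that $|z_l|_\infty\le1$. With probability $1-o(1)$, the matrix $X^0$ has two properties.

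(a) Every slab of width $h_0$ contains $\preceq M$ of its rows.

(b) For every class and every $l\ge2$, either $|z_l|_\infty>4\rho$ or $|a_0^\top(x_l-x_1^0)|>h_0$.

Property (a) follows from Chernoff's bound over a net of polynomially many slabs. The expected number of violations of (b) is $O(Nh_0\rho^{d-1})=O(1/\Lambda)$. Fix $X^0$ satisfying both. By (a),

$$\sup_{n,t}\sum_l|\kappa((a_n^\top x_l-t)/h)|\preceq M.\tag{2}$$

**Compensating for the shift.** Put

$$t_n=a_n^\top x_1^0,\qquad\delta_n=\delta a_{nk},\qquad\kappa_n=\kappa(\delta_n/h),\qquad D_n=W_n(t_n+\delta_n)-W_n(t_n-\delta_n).$$

We have $\kappa_0\ge1/2$ and $|\kappa_n-\kappa_0|\lesssim N^{-1/2}$. Let $b_n^*=(2\delta_n+D_n)/\kappa_0$ on $I$, and $b_n^*=0$ elsewhere. Let $b$ be the orthogonal projection of $b^*$ in $\ell^2(\mathbb Z^{d-1})$ onto the frequencies $|\xi|_\infty\le\rho$. Define

$$W_n^+(t)=W_n(t)-b_n\,\kappa((t-t_n)/h).$$

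The variable $W_n(t_n)$ is independent of the residual process $W_n-W_n(t_n)\kappa((\cdot-t_n)/h)$. Since $\kappa$ is even, $D_n$ depends only on that residual. Given all the residuals, passing from $W$ to $W^+$ therefore shifts independent normal variables by the known amounts $b_n$. Hence

$$\mathrm{KL}(W^+\,\|\,W)\le\frac{\Lambda^2}{2h^2}\,\mathbb E\|b^*\|_2^2\preceq\frac{M\delta^2}{h_0^2}\asymp\Lambda^{-2C_0},$$

and the divergence tends to zero when $C_0$ is large.

It now suffices to compare the data under $(+,W^+)$ with the data under $(-,W)$. Given $W$, the items are independent. We will show that the squared Hellinger distance for one item satisfies

$$\mathbb EH^2\preceq\delta^2Nh_0^2.\tag{3}$$

The sum over items is then $\preceq\Lambda^{-2C_0}Jh_0^3\le\Lambda^{-2C_0}$, and (1) finishes the proof.

**Removing the linear part.** An item with index $n$ has mean vector $X^0a_n+\mu_n$ under $(-,W)$, and $X^0a_n+\mu_n+g_n$ under $(+,W^+)$. Here, for $l\ge2$,

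$$\begin{aligned}\mu_{n1}&=-\delta_n+W_n(t_n-\delta_n),& g_{n1}&=\kappa_0b_n^*-\kappa_nb_n,\\ \mu_{nl}&=W_n(a_n^\top x_l),& g_{nl}&=-b_n\,\kappa\big(a_0^\top(x_l-x_1^0)/h+n^\top z_l\big).\end{aligned}$$

Since $\|hsX^0V\|_{\rm op}\le1/\Lambda$, the noise can be written as $hsX^0VZ+\varepsilon'+\varepsilon''$. The three terms are independent Gaussians, with $Z\sim\mathcal N(0,I_{d-1})$ and $\varepsilon'\sim\mathcal N(0,\sigma^2I_N/2)$. By data processing, we may suppose that we observe $\theta=n+sZ$, together with $\mu_n+\varepsilon'$ or $\mu_n+g_n+\varepsilon'$ respectively.

Given $\theta$, the index has law $\pi_n\propto e^{-|n-\theta/2|^2/s^2}$ on $I$. With overwhelming probability $|\theta|_\infty\le s\Lambda$, and then the restriction to $I$ has a negligible effect in $\ell^1$. Poisson summation gives

$$\max_n\pi_n\lesssim1/M,\qquad\hat\pi(\xi)\text{ is negligible for }\rho\le|\xi|_\infty\le\pi.\tag{4}$$

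Also with overwhelming probability, $|D_n|\le\Lambda\,\mathrm{sd}(D_n)\lesssim\delta$ for all $n$. Condition on such $\theta$ and $(D_n)$. The vectors $g_n$ are then fixed, and (2) and (4) give

$$\|b\|_2^2\le\|b^*\|_2^2\preceq M\delta^2,\qquad\sum_n|g_n|^2\preceq M^2\delta^2,\qquad\sum_n\pi_n|g_n|^2\preceq M\delta^2.\tag{5}$$

**The first moment.** Let $\bar g=\sum_n\pi_ng_n$. We bound its coordinates in three cases.

- For $l=1$, the sum $\sum\pi_n(b_n^*-b_n)$ is negligible by Parseval's identity and (4). The remaining term is $\sum\pi_n(\kappa_0-\kappa_n)b_n$, whose modulus is $\preceq\delta N^{-1/2}$.
- For $l\ge2$ with $|z_l|_\infty\le4\rho$, property (b) shows that the argument of $\kappa$ in $g_{nl}$ has modulus at least $\Lambda^3-4d\Lambda^2$. So $\bar g_l$ is negligible.
- For $|z_l|_\infty>4\rho$, write $\kappa(t)=\mathbb E\cos(\omega t)$ and discard the negligible event $|\omega-1|>1/2$. The sequence $b_ne^{i\omega n^\top z_l}$ then has only frequencies with $\rho\le|\xi|_\infty\le2$. By (4), $\bar g_l$ is negligible.

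Therefore $|\bar g|^2\preceq\delta^2/N\le\delta^2Nh_0^2$.

**Higher moments.** Rescale by a constant so that $\varepsilon'$ has the standard normal density $\varphi$. For $u\in[0,1]$, put $\nu_n=\mu_n+ug_n$ and $p_u=\sum\pi_n\varphi(\cdot-\nu_n)$.

On the overwhelming event that all $|W_n|\le h$, we have $|\nu_n|\preceq\sqrt Nh_0\le N^{-1/(2d)}$. Outside a set of negligible mass under $p_0$ and $p_1$, it follows that $|\langle y,\mu_n\rangle|\le1$ for all $n$, and so $p_0(y)\ge c\varphi(y)$. Up to a negligible term,

$$H^2\lesssim\int\frac{(p_1-p_0)^2}{\varphi}\le\int_0^1\!\!\int\frac{(\partial_up_u)^2}{\varphi}\,du .$$

Differentiate the identity $\int\varphi(\cdot-\nu)\varphi(\cdot-\nu')/\varphi=e^{\langle\nu,\nu'\rangle}$ and expand the exponential. This gives

$$\begin{aligned}\int\frac{(\partial_up_u)^2}{\varphi}&=\sum_{n,m}\pi_n\pi_m\{\langle g_n,g_m\rangle+\langle g_n,\nu_m\rangle\langle\nu_n,g_m\rangle\}e^{\langle\nu_n,\nu_m\rangle}\\&\le|\bar g|^2+\Big\|\sum_n\pi_ng_n\nu_n^\top\Big\|_F^2+C\sum_{n,m}\pi_n\pi_m\{|g_n|^2\langle\nu_n,\nu_m\rangle^2+\langle g_n,\nu_m\rangle^2\}.\end{aligned}\tag{6}$$

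All terms on the right are nonnegative, so we may take their conditional expectations without restricting to that event.

Given $(D_n)$, the $\nu_n$ are independent Gaussian vectors. Put $v=Mh_0^2$. Before conditioning, the covariance of $\mu_n$ has trace $\lesssim Nh_0^2$, and by (2) its operator norm is $\preceq v$. Conditioning decreases the covariance and moves the mean by a vector of squared length $\preceq v$. Also $|g_n|^2\preceq M^2\delta^2\le v$. Thus

$$\|\mathbb E\nu_n\nu_n^\top\|_{\rm op}\preceq v,\qquad\mathbb E|\nu_n|^2+\mathbb E|\nu_n|^4\preceq Nh_0^2\le1 .$$

Now use (4) and (5). Splitting the Frobenius term in (6) into mean and variance bounds its expectation by $\preceq M\delta^2v+\delta^2Nh_0^2$. In the last sum, the terms with $n\ne m$ contribute $\preceq M\delta^2v$, and those with $n=m$ contribute $\preceq\delta^2Nh_0^2$. Finally, $Mv=M^2h_0^2\le Nh_0^2$. This proves (3) and the theorem. ∎

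### A.3 Lemmas for the upper bounds

We work in $\mathbb R^d$ with one type $S$, and write $x_i$ for the scores restricted to $S$. Put $U_\tau=[\tau,1-\tau]^d$.

A *blend* is a finite convex combination $F=\sum_m\omega_mF_{(m)}$ of functions in $\mathcal R$ such that

$$\Big|\int_B(F_{(m)}-F_{(m')})\Big|\le4\eta\quad\text{for all }m,m'\text{ and all boxes }B\subset U .$$

Convex combinations of the functions compatible with one item, at one candidate, are blends. If $a_{(m)}$ is the direction of $F_{(m)}$, the *axis* of $F$ is the unit vector along $\bar a=\sum\omega_ma_{(m)}$.

A function is *$\lambda$-aligned* with $a$ on a convex set if its gradient there equals $\zeta(x)a+O(\lambda)$, with a scalar $\zeta\asymp1$. Integrating along a segment gives

$$c|a^\top(y'-y)|-C\lambda|y'-y|\le|F(y')-F(y)|\le C|a^\top(y'-y)|+C\lambda|y'-y|.\tag{7}$$

For $0<\rho\le1$, let $F^\rho(x)=\int F(x+\rho y)\chi(y)\,dy$. Here $\chi$ is a fixed smooth even probability density on the unit ball, or its image under a linear map with bounded norm and inverse.

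**Lemma 1.** *Let $F$ be a blend with axis $a$.*

*(i) All the $a_{(m)}$ are within $C\eta$ of $a$. Both $F$ and $F^\rho$ are $\eta$-aligned with $a$ on $\mathbb R^d$.*

*(ii) If $|a^\top z|\lesssim\eta|z|$, then $|\partial_z\nabla F^\rho|\lesssim\eta|z|/\rho$ and $|\partial_z^{10}F^\rho|\lesssim(\eta|z|/\rho)^{10}$.*

*(iii) $F^\rho$ is $\eta^2\rho^{-d-1}$-aligned with $a$ on $[C\rho,1-C\rho]^d$.*

*Proof.* A smooth $\psi$ with compact support inside $U$ is an integral of box indicators with total weight $\|\partial_1\cdots\partial_d\psi\|_1$. Apply this to the derivatives of the smoothing kernel. On $[C\rho,1-C\rho]^d$ we obtain

$$|\nabla F_{(m)}^\rho-\nabla F_{(m')}^\rho|\lesssim\eta\rho^{-d-1}.$$

Moreover, $\nabla F_{(m)}^\rho=\zeta_ma_{(m)}$ with $\zeta_m\in[1/L,L]$. Taking $\rho$ to be a small constant proves (i). Each $F_{(m)}^\rho$ is a function of $a_{(m)}^\top x$ whose $p$th derivative is $O(\rho^{1-p})$, which proves (ii). For (iii), put $\bar\zeta=\sum\omega_m\zeta_m$ and write

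$$\nabla F^\rho=\bar\zeta\,\bar a+\sum_m\omega_m(\zeta_m-\bar\zeta)(a_{(m)}-\bar a).\qquad∎$$

A *frame* is a family of blends $(F_r,G_r)_{r=0}^d$ whose axes $(a_r)$ and $(b_r)$ are each in general position. By (7) and the inverse function theorem, $\mathbf F=(F_1,\dots,F_d)$ and $\mathbf G=(G_1,\dots,G_d)$ are bi-Lipschitz bijections of $\mathbb R^d$. Put $\Phi=\mathbf G^{-1}\circ\mathbf F$.

Let $\mathcal H$ consist of the following functions on $U$, over all frames and all affine maps $T$ with coefficients bounded by a large constant:

$$|G_0\circ\Phi-F_0|,\qquad\mathrm{dist}(\Phi,U),\qquad|\Phi-T|\,1_{U_\tau}.$$

**Lemma 2.** *With overwhelming probability, for all $H\in\mathcal H$, each of $\int_UH$ and $N^{-1}\sum_iH(x_i)$ is at most $C$ times the other plus $\Lambda^CN^{-\gamma}$.*

*Proof.* Put $\epsilon_0=N^{-\gamma}$ and let $\epsilon_0\le\epsilon\le C$. We first show that, on any fixed ball, the covering number of the blends in supremum norm satisfies

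$$\log\mathcal N(\epsilon)\preceq N\epsilon_0/\epsilon.\tag{8}$$

Let $h=\min(1,N\epsilon_0\epsilon)$, so that $h\ge N^{-(d+1)/(2d)}$. Split each link as $f=f_h+(f-f_h)$, where $f_h$ is its convolution with $\mathcal N(0,h^2)$.

For the smooth part, choose the axis from an $N^{-1}$-net. Cut the ball into cells of length $h$ along the axis and width $\min(1,h/\eta)$ across it. On each cell, every $a_{(m)}^\top x$ varies by $O(h)$. Since $|f_h^{(p+1)}|\le L\sqrt{p!}\,h^{-p}$, the smooth part is within $1/N$ of a polynomial of degree $\lceil\Lambda\rceil$ on each cell. The number of cells is

$$\lesssim h^{-1}(1+\eta/h)^{d-1}\preceq N\epsilon_0/\epsilon .$$

For $h<1$ this uses $(1+\eta/h)^{d-1}\preceq N^{(d-1)/(2d)}=(N\epsilon_0)^2$, and for $h=1$ it is immediate. A volume bound in the space of piecewise polynomials gives (8) for this part.

For the remainder, let $\Psi(t)=1\{t>0\}-\Pr(\mathcal N(0,1)\le t)$. Then

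$$(f-f_h)(t)=\int f'(r)\,\Psi((t-r)/h)\,dr .$$

Truncate to $|r|\le C\Lambda$, with negligible error. The remainder of the blend is then an integral of the bounded functions $\Psi((a^\top x-r)/h)$ against a positive measure of mass $\preceq1$. At each $x$, the integral of their squares is $O(h)$.

Sample $n$ atoms from this measure. By Bernstein's inequality, some sample with

$$n\preceq h/\epsilon^2+1/\epsilon\lesssim N\epsilon_0/\epsilon$$

approximates the integral within $\epsilon$ at all points of a grid of mesh $1/N$. On this grid, an atom is specified to accuracy $1/N$ by $O(\Lambda)$ bits, because it is a half-space indicator minus a Lipschitz function. Blends are Lipschitz, so a cover on the grid gives a cover on the ball. This proves (8).

The functions in $\mathcal H$ are bounded. They depend in a Lipschitz way on $T$ and on the $2d+2$ blends restricted to a fixed ball. So (8) also holds for $\mathcal H$.

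Let $P$ and $P_N$ be the true and empirical laws of the scores. If $\|H-H'\|_\infty\le\epsilon$, then $\{H>3\epsilon\}\subset\{H'>2\epsilon\}\subset\{H>\epsilon\}$. The multiplicative Chernoff bound over a net gives, with overwhelming probability and for all $H$,

$$P(H>3\epsilon)\le2P_N(H>\epsilon)+\Lambda^C\epsilon_0/\epsilon,$$

and the same with $P$ and $P_N$ exchanged. Multiply by $\epsilon$, sum over $\epsilon=2^i\epsilon_0\le C$, and use A4. ∎

Write $\Delta_zu=u(\cdot+z)-u$. In the next two proofs, $\|\cdot\|$ denotes the $L^1$ norm on a ball of constant radius, and all shifts are shorter than a small constant. Each step replaces the ball by a concentric one that is smaller by a constant factor. The number of such steps is bounded.

**Lemma 3.** *Let $(a_r)_{r=0}^d$ and $(b_r)_{r=0}^d$ be in general position. Let $u:\mathbb R^d\to\mathbb R^d$ be continuous, with*

$$\|b_r^\top\Delta_zu\|\lesssim E+\lambda|z|\quad\text{for all }r\text{ and all }z\perp a_r .$$

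*Then, on a smaller ball:*

*(i) $\|u-T\|\lesssim E+\lambda$ for some affine map $T$;*

*(ii) $\|\Delta_yu\|\lesssim E+\rho(\Lambda\lambda+\|u\|)$ whenever $|y|\le\rho$ and $1/N\le\rho\le c$, where $\|u\|$ is taken on the original ball.*

*Proof.* Put $u_r=b_r^\top u$. These functions satisfy a linear relation in which all coefficients are of order one. Fix $r$ and two other distinct indices $r',r''$. Let $z$ be orthogonal to all $a_t$ with $t\notin\{r,r'\}$, and let $z'$ be orthogonal to all $a_t$ with $t\notin\{r,r''\}$.

Each $a_t$ with $t\ne r$ is orthogonal to $z$ or to $z'$. Hence $\|\Delta_z\Delta_{z'}u_t\|\lesssim E+\lambda(|z|+|z'|)$ for $t\ne r$, and the linear relation gives the same bound for $t=r$. Any $y$ differs from such a $z$, and from such a $z'$, by a vector orthogonal to $a_r$ of length $O(|y|)$. Applying the hypothesis twice more, for every $r$, yields

$$\|\Delta_y^2u\|\lesssim E+\lambda|y| .$$

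Smooth $u$ at a small constant scale $\rho$. Both $u^\rho-u$ and $\nabla^2u^\rho$ are integrals of second differences of $u$ against bounded kernels, because $\chi$ and $\nabla^2\chi$ are even and $\nabla^2\chi$ has integral zero. Poincaré's inequality gives (i).

For (ii), iterate the identity $\Delta_y=\frac12\Delta_{2y}-\frac12\Delta_y^2$ until the shift $2^py$ has constant length. This gives

$$\|\Delta_yu\|\lesssim2^{-p}\|u\|+\sum_{i<p}2^{-i}(E+\lambda2^i|y|).\qquad∎$$

Applied directly, Lemma 3 shows only that $\Phi$ is affine up to $\eta\approx N^{-1/2}$. The next lemma goes below that scale.

**Lemma 4.** *Let $N^{-7/8}\le E\le1$. Suppose a frame satisfies $\int_U|G_0\circ\Phi-F_0|\le E$ and $\int_U\mathrm{dist}(\Phi,U)\le E$. Then $\int_{U_\tau}|\Phi-T|\lesssim E$ for some affine map $T$.*

*Proof.* It suffices to prove this on a ball of constant radius about each point of $U_\tau$. Indeed, the affine maps on well-overlapping balls then agree up to $O(E)$, and boundedly many such balls cover $U_\tau$. Start with a ball $B$ of radius $\tau/2$.

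Suppose $\tilde F_r$ and $\tilde G_r$ are $\lambda$-aligned with $a_r$ and $b_r$ on convex sets containing $B$ and $\Phi(B)$ respectively. Then (7) gives

$$\|\tilde G_r\circ\Phi-\tilde F_r\|\lesssim E'\quad\Longrightarrow\quad\|b_r^\top\Delta_z\Phi\|\lesssim E'+\lambda|z|\quad(z\perp a_r).\tag{9}$$

Recall that $G_r\circ\Phi=F_r$ for $r\ge1$. By (9) with $\lambda=\eta$ and Lemma 3(i), some affine $T$ has $\|\Phi-T\|\lesssim E+\eta$. We may therefore assume that $E\le\eta$.

The Lipschitz function $\mathrm{dist}(\Phi,U)$ is then uniformly $o(1)$ on $U$. For $x\in B$, the set $\Phi(U)$ contains a ball of constant radius about $\Phi(x)$. Hence $\Phi(B)\subset[c,1-c]^d$.

Put $\rho_1=N^{-2/5}$ and $\rho_2=N^{-1/(10(d+1))}$. Each of

$$\Lambda\eta\rho_1,\qquad(\eta/\rho_1)^{10},\qquad\eta^2\rho_2^{-d-1}$$

is at most $E$. We prove the following claim: *if $e=\|\Phi-T\|\lesssim\eta$, then some affine $T'$ satisfies*

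$$\|\Phi-T'\|\lesssim E+\Lambda\rho_2e.\tag{10}$$

Applying (10) a total of $10(d+1)$ times proves the lemma.

Let $u=\Phi-T$, and let $T_0$ be the linear part of $T$. The function $u$ is Lipschitz with small integral, so it is uniformly $o(1)$. Therefore $T_0$ and its inverse are bounded. Taking $|z|$ of constant order in (9) shows that

$$|b_r^\top T_0z|\lesssim\eta|z|\quad(z\perp a_r).\tag{11}$$

So Lemma 3 applies to $u$ with $\lambda=\eta$. It gives $\|\Delta_yu\|\lesssim E$ for $|y|\le\rho_1$.

Smooth $F_r$ with $\chi$, and smooth $G_r$ with the image of $\chi$ under $T_0$. Since $\Phi(x+y)=\Phi(x)+T_0y+\Delta_yu(x)$,

$$\|G_r^\rho\circ\Phi-F_r^\rho\|\lesssim E+\sup_{|y|\le\rho}\|\Delta_yu\|.\tag{12}$$

Fix $r$, write $G=G_r^{\rho_1}$, and put

$$\Gamma=F_r^{\rho_1}-G\circ T,\qquad\tilde\Gamma=G\circ\Phi-G\circ T .$$

By (12), $\|\Gamma-\tilde\Gamma\|\lesssim E$, and so $\|\Gamma\|\lesssim e+E$. For a unit vector $z\perp a_r$, Lemma 1(ii) and (11) give $|\partial_z^{10}\Gamma|\lesssim E$.

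On an interval of fixed length, the standard interpolation inequality $\|g'\|_1\lesssim\|g\|_1+\|g^{(10)}\|_1$ holds. Applying it along lines parallel to $z$ gives $\|\partial_z\Gamma\|\lesssim e+E$. Consequently, for all small $z\perp a_r$,

$$\|\Delta_z\tilde\Gamma\|\lesssim E+e|z| .$$

On the other hand,

$$\begin{aligned}\Delta_z\tilde\Gamma(x)={}&\big[G(T(x+z)+u(x+z))-G(T(x+z)+u(x))\big]\\&+\big[G(Tx+T_0z+u(x))-G(Tx+T_0z)-G(Tx+u(x))+G(Tx)\big].\end{aligned}$$

By (7), the first bracket has modulus at least $c|b_r^\top\Delta_zu|-C\eta|\Delta_zu|$. By Lemma 1(ii) and (11), the second is $O(|u(x)|\,|z|\,\eta/\rho_1)$. Since $\eta e\lesssim E$ and $\eta\le\rho_1$,

$$\|b_r^\top\Delta_zu\|\lesssim E+e|z|\quad(z\perp a_r).$$

Lemma 3(ii), now with $\lambda=e$, gives $\|\Delta_yu\|\lesssim E+\Lambda\rho_2e$ for $|y|\le\rho_2$. Insert this in (12) with $\rho=\rho_2$. By Lemma 1(iii), the functions $F_r^{\rho_2}$ and $G_r^{\rho_2}$ are $E$-aligned on the required sets. Then (9) and Lemma 3(i) give (10). ∎

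### A.4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Put

$$E_0=C\big(\sqrt{\Lambda/J}+1/N\big),\qquad E=C'E_0+\Lambda^{C'}N^{-\gamma},$$

with large constants $C$ and $C'$. Since $\gamma\le7/8$, we have $E\ge N^{-7/8}$. Since $\mathcal L\le1$, we may assume that $E$ is below a small constant, and we may discard events of negligible probability. Fix $S\in\mathcal F$.

*The rounded truth is a candidate.* Let $X^\circ$ be the true configuration rounded to the grid, and let $p_S$ be the marginal density. With weights $1/p_S(x_i)$, the sum in the definition of regularity has expectation $\int_BF+O(1/N)$.

On $U$, every $F\in\mathcal R$ is a constant plus an integral of half-space indicators with bounded total weight. Intersections of a box and a half-space cut the grid in polynomially many ways. Hoeffding's inequality therefore shows that $X^\circ$ is regular with overwhelming probability. For the weights fixed in Step 1, a Gaussian tail bound over boxes and over the $J\le N^3$ items shows that every true response function is compatible.

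*The tournament.* Condition on the scores and on $Y^{(1)}$. The true mean matrix is within $O(1/N)$ of $\mathcal K(X^\circ)$. Suppose $D=D(X^\circ,\xi)>E_0$. By convexity, $X^\circ$ beats $\xi$ unless the component of the noise along $P'-P$ exceeds $D/4$. This has probability at most $e^{-cNJD^2}$.

There are at most $(N+1)^{dN}$ candidates, so with overwhelming probability $X^\circ$ beats every such $\xi$. The criterion in Step 2 is then at most $E_0$ at $X^\circ$, and exceeds $E_0$ at every such $\xi$. Thus the selected candidate $(\hat x_i)$ has distance $D\le E_0$ from $X^\circ$.

Each $\mathcal K(\xi)$ is a product over items. Averaging over the groups in A2, we find one group and blends $F_r,G_r$ such that

$$\frac1N\sum_i\sum_{r=0}^d|F_r(x_i)-G_r(\hat x_i)|\lesssim E_0.\tag{13}$$

The true response functions are compatible at $X^\circ$, so Lemma 1(i) puts the axes $a_r$ within $C\eta$ of the true loadings. They are therefore in general position.

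*The axes $b_r$ are in general position.* Suppose that $d$ of them, say $b_1,\dots,b_d$, have smallest singular value below a small constant $\epsilon$. Then $\mathbf G$ has derivative $O(\epsilon)$ in some fixed direction. So $\mathbf G(U)$ is covered by $O(\epsilon^{1-d})$ balls of radius $O(\epsilon)$.

By (13) and the Lipschitz property of $\mathbf F^{-1}$, half of the $x_i$ lie in $O(\epsilon^{1-d})$ balls of radius $O(\epsilon)$. By A4, with overwhelming probability any such union contains only $O(\epsilon N)$ sample points. This is a contradiction.

*Recovery up to an affine map.* The blends thus form a frame. By (13), the sample means of $|\hat x_i-\Phi(x_i)|$, $|G_0(\Phi(x_i))-F_0(x_i)|$ and $\mathrm{dist}(\Phi(x_i),U)$ are $O(E_0)$. Apply Lemma 2, then Lemma 4, then Lemma 2 again. Restoring the index $S$, we obtain an affine map $T_S$ with

$$\frac1N\sum_{i\ \text{central}}|\hat x_i^S-T_Sx_{i,S}|\lesssim E.\tag{14}$$

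Since $T_S$ is close to the bi-Lipschitz map $\Phi$, it has bounded norm and inverse.

*Extracting factor $k$.* Decreasing $\tau$ only increases the loss, so we may assume that at least $0.9N$ individuals are central. In Step 3, consider taking each $\ell_S$ to be a common multiple of the $k$th coordinate of $T_S^{-1}$, and taking $\mathcal I$ central. By (14), the minimum is $O(E)$.

For the minimizer, $\mathcal I$ contains at least $0.4N$ central individuals. By (14) and Markov's inequality, each affine function

$$x\mapsto\ell_S(T_Sx_S)-\ell_{S_0}(T_{S_0}x_{S_0})$$

is $O(E)$ at $N/5$ or more sample points. With overwhelming probability, no slab of a small constant width contains that many points. Hence the gradients in $\mathbb R^K$ of the functions $\ell_S(T_Sx_S)$ agree up to $O(E)$.

The largest of these gradients has length of order one, and each vanishes outside its set $S$. Since $\bigcap_{S\in\mathcal F}S=\{k\}$, the gradient for $S_0$ equals $\alpha e_k+O(E)$ with $|\alpha|\asymp1$. Together with (14), this gives $\mathcal L\lesssim E$. ∎

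**Proof of Theorem 3.** Replace Steps 1 and 2 by any choice of $\hat x_i\in U$ and $G_j\in\mathcal R$ with $G_j(\hat x_i)=Y_{ij}$ for all $i$ and all $j\in R_Q(S)$. The true parameters are one such choice. Then the left side of (13) is zero, with $F_r$ and $G_r$ in $\mathcal R$. These functions are $0$-aligned, and they form a frame as before.

On a fixed ball, the class $\mathcal R$ satisfies $\log\mathcal N(\epsilon)\lesssim1/\epsilon$. For frames drawn from $\mathcal R$, the proof of Lemma 2 therefore applies with $\epsilon_0=1/N$, and gives $\int_U|G_0\circ\Phi-F_0|\preceq1/N$. Apply (9) with $\lambda=0$ and Lemma 3(i), and patch the balls as in Lemma 4. This yields $\int_{U_\tau}|\Phi-T|\preceq1/N$ for some affine $T$. Transferring back to the sample gives (14) with $E\preceq1/N$, and Step 3 finishes the proof as above. ∎
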